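\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\begin{document}
\title{Lower Bounds on Mixing in Single Source\\ Two Terminal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a source sends common and private messages to two terminals, only the common message has to be network coded. We ask how many message symbols an edge must then combine. We give directed acyclic networks with minimum cuts $h$ in which, as $h\to\infty$, linear codes that combine $h^{o(1)}$ symbols per edge have the same normalized rate region as fractional routing, over any field and at any block length. This region is the part of the cut-set region that satisfies one quadratic inequality. In particular, a linear code with common rate $(1/\sqrt2+\epsilon)h$ must combine $h^{\Omega(\epsilon^2)}$ symbols per edge on average. In a second family of networks, every zero-error code with common rate exactly $h$, linear or not, combines $\Omega(h)$ symbols per edge on average. This is the largest possible order.
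\end{abstract}

\section{Introduction}
Ahlswede {\it et al.} \cite{al} proved that a source can multicast at the smallest of its minimum cuts to the terminals if the nodes are allowed to code. Linear codes attain this rate \cite{lc}, and binary ones suffice when there are two terminals \cite{fs}. Later work asked how much coding is needed. Langberg {\it et al.} \cite{lsb} and Xu {\it et al.} \cite{xsh} bounded the number of nodes that must code. Another cost is the number of message symbols in each combination. Chou {\it et al.} \cite{cwj} limit it by coding within generations, and Jafari {\it et al.} \cite{jkfa} shorten packet headers when it is small.

Ramamoorthy and Wesel \cite{rw} considered two terminals that request a common message and one private message each. They showed that the cut-set region is achieved by routing the private messages and coding only the common one. The region was also found by Ngai and Yeung \cite{ny} and by Erez and Feder \cite{ef}. The example in \cite{rw} showing that coding cannot be dropped is built on the butterfly, where no edge involves more than two symbols. This leaves room for a stronger theorem, in which the common message is also taken apart and each edge combines only a few symbols. Bounds on the number of coding nodes do not exclude this, because symbols can cancel and the source can precode.

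In this paper we rule out such a theorem. First, we construct networks in which linear codes need polynomially many symbols per edge to beat routing by any constant factor, although unrestricted coding gains a factor tending to $\sqrt2$. Second, we construct networks in which any zero-error code at full common rate needs a constant fraction of the whole message on an average edge. We know of no published lower bound on this quantity, for two terminals, that grows with the minimum cut.

Some ingredients come from elsewhere. Our triangular grid and its tree packing were suggested by the work of B\'erczi {\it et al.} \cite{bckm} on linear 3-cut, where the constant $\sqrt2$ also appears. Lemma \ref{lem:overlap} is a rank analogue of the edge-vertex entropy inequality for processes on trees (see \cite{bs}). The second construction uses stopping sets \cite{di} and the distance analysis of randomly interleaved accumulators \cite{ps,bms}.

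\section{Problem Formulation}
The network is a directed acyclic graph with unit capacity edges, a source $S$ and terminals $T_1,T_2$. The source holds messages $X_0,X_1,X_2$ of rates $H_0,H_1,H_2$. Terminal $T_1$ requests $(X_0,X_1)$ and $T_2$ requests $(X_0,X_2)$. All our networks satisfy
\begin{equation}\label{eq:cuts}
\begin{split}
min\mbox{-}cut(S,T_1)&=min\mbox{-}cut(S,T_2)\\
&=min\mbox{-}cut(S,(T_1,T_2))=h,
\end{split}
\end{equation}
so by \cite{rw} their capacity region is $H_0+H_1+H_2\le h$.

In a {\it solution} of block length $n$ over a finite alphabet, the messages consist of $nH_0$, $nH_1$ and $nH_2$ symbols. Each edge carries $n$ symbols computed from the data at its tail, and both terminals decode without error. The solution is {\it linear} if the alphabet is a field and all operations are linear. It is a {\it routing} if the nodes only copy and forward symbols.

An edge {\it depends} on a message symbol if changing that symbol alone changes the value on the edge, for some values of the other symbols. The {\it weight} of an edge is the number of message symbols on which it depends, divided by $n$. The {\it average weight} of a solution is the mean over all edges.

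For a linear solution with $n=1$, the weight is the Hamming weight of the coding vector. For general $n$, it is at most $d$ whenever each of the $n$ coding vectors on the edge has at most $d$ nonzero entries. Thus a routing has weights at most $1$, and a linear code with generations of $d$ symbols, overlapping or not, has weights at most $d$. Under (\ref{eq:cuts}) no weight exceeds $h$.

We build networks from {\it relays}. A relay is an edge with two endpoints of its own. We say that relay $u$ {\it feeds} relay $v$ if an edge joins the head of $u$ to the tail of $v$, and we use the same word for edges from $S$ and into the terminals. The value on relay $v$ is denoted by $y_v$.

\section{Results}
Our main result compares sparse linear solutions with routing.

\begin{theorem}\label{thm:main}
{\it Let $0<\epsilon<1$ and $\gamma=10^{-5}\epsilon^2$. For arbitrarily large $h$ there is a network with $O(h\log h)$ edges that satisfies (\ref{eq:cuts}) and has the following properties.
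\begin{itemize}
\item[a)] Every linear solution of average weight at most $h^\gamma$, over any field and with any block length, satisfies
\[
(H_0+H_1)^2+(H_0+H_2)^2\le(1+\epsilon)h^2 .
\]
\item[b)] Every rational rate triple with $H_0+H_1+H_2\le h$ and
\[
(H_0+H_1)^2+(H_0+H_2)^2\le(1-\epsilon)h^2
\]
is achieved by a routing of some block length.
\end{itemize}}
\end{theorem}

The proof follows five lemmas. We first describe the network, which does not depend on $\epsilon$. Let $M$ be large, $D=\lceil\ln M\rceil$ and $h=DM$.
\begin{enumerate}
\item For $1\le a\le b\le D$ there is a {\it cell} $(a,b)$ of $M$ relays, lying in row $a$ and column $b$. Its relays are {\it diagonal} if $a=b$ and {\it inner} otherwise.
\item For $a<b$, cell $(a+1,b)$ feeds cell $(a,b)$ through a perfect matching, and cell $(a,b-1)$ feeds it through another. The matching edges are called {\it links}. An inner relay $v$ is thus fed by one relay $v'$ in its column and one relay $v''$ in its row.
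\item $S$ feeds every diagonal relay. Every relay of row $1$ feeds $T_1$, and every relay of column $D$ feeds $T_2$.
\end{enumerate}
There are $N=h(D+1)/2$ relays and $3N+h\le4N$ edges. The source has $h$ outgoing edges. The columns provide $h$ disjoint paths to $T_1$ and the rows provide $h$ disjoint paths to $T_2$, so (\ref{eq:cuts}) holds. A standard first moment argument selects the matchings.

\begin{lemma}\label{lem:sparse}
Let $\eta=40/\ln M$. For large $M$ the matchings can be chosen so that every set of $t\le M^{1/4}/2$ relays spans at most $(1+\eta)t$ links.
\end{lemma}
\emph{Proof:} Choose the matchings independently and uniformly, and ignore directions. If some set fails, then a connected set fails. A connected failing set of size $t$ contains a spanning tree and $r=\lfloor\eta t\rfloor+2$ extra links.

Each relay meets at most four matchings. Describe the subgraph by its root and, for each relay in breadth-first order, a label ``child'', ``extra'' or ``none'' for each of these matchings. Mark each extra link at one end only. There are at most $N\,81^t$ descriptions.

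For a fixed description, expose the tree and then the extra links. For the description to succeed, each extra link must be unexposed so far and must end among the $t$ relays. This has conditional probability at most $t/(M-t)\le M^{-3/4}$. Since $t<(r-1)/\eta$, we have $81^t\le M^{(r-1)/8}$. As $r\ge2$, the failure probability for size $t$ is at most
\[
D^2M^{1+(r-1)/8-3r/4}\le D^2M^{-3/8}.
\]
The sum over $t$ is at most $D^2M^{-1/8}$, which tends to $0$.
\done

Fix such matchings and a linear solution of average weight at most $h^\gamma$. Denote the message symbols by $x_i$. There are vectors $c_i(v)$ and, for inner $v$, matrices $A_v,B_v$ with
\[
y_v=\sum_i x_i\,c_i(v),\qquad y_v=A_vy_{v'}+B_vy_{v''} .
\]
With $d=4h^\gamma$, the weight assumption gives
\begin{equation}\label{eq:weight}
|\{(i,v):c_i(v)\ne0\}|\le dnN .
\end{equation}
Call symbol $i$ {\it light} if $c_i(v)\ne0$ for at most $M^{1/4}/6$ relays $v$. At most $6dnN/M^{1/4}=o(nh)$ symbols are not light, and we set them to zero from now on. Here and below, asymptotics are for $M\to\infty$ and are uniform in the solution. For $\tau=1,2$, let $\rho_\tau$ be the rank of the map from the light symbols to the values of the relays feeding $T_\tau$. Decodability gives
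\begin{equation}\label{eq:rank}
n(H_0+H_\tau)-o(nh)\le\rho_\tau\le nh .
\end{equation}

For a set $L$ of light symbols define
\begin{align*}
F_L(v)&=\mathrm{span}\{c_i(v):i\in L\},\\
F_L(v',v'')&=\mathrm{span}\{(c_i(v'),c_i(v'')):i\in L\}.
\end{align*}
For inner $v$, let $\delta_L(v)$ be the codimension of $F_L(v',v'')$ in $F_L(v')\oplus F_L(v'')$. The next lemma says that the two inputs of a typical relay are nearly independent, whichever light symbols are allowed to vary.

\begin{lemma}\label{lem:overlap}
For every set $L$ of light symbols,
\[
\sum_{v\text{ inner}}\delta_L(v)\le n(h+3\eta N).
\]
\end{lemma}
\emph{Proof:} Build $L$ one symbol at a time, and consider the step that adds $i$. Let $W$ be the set of relays $v$ at which $\dim F(v)$ increases. Let $P$ be the set of inner relays $v$ at which $\dim F(v',v'')$ increases. If $\ell$ links start in $W$, then $\sum_v\delta(v)$ changes by $\ell-|P|$.

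Let $W^+$ consist of $W$ and the relays that it feeds. Since $i$ is light, $|W^+|\le3|W|\le M^{1/4}/2$. Every inner relay $v\in W^+$ lies in $P$. Indeed, if $(c_i(v'),c_i(v''))$ were in the old span, then each of $c_i(v')$, $c_i(v'')$ and $c_i(v)$ would be in its old span. Writing $W_0$ for the set of diagonal relays in $W$, Lemma \ref{lem:sparse} gives
\[
\ell\le(1+\eta)|W^+|\le|P|+|W_0|+3\eta|W| .
\]
Each relay belongs to $W$ in at most $n$ steps. Summing over the steps proves the lemma.
\done

We shall use a chain $\emptyset=L_0\subseteq L_1\subseteq\dots\subseteq L_J$, where $L_J$ is the set of all light symbols and
\[
\theta=\epsilon/30,\qquad J=1+\lceil(2/\theta)\ln(d/\theta)\rceil .
\]
Write $F_j$ and $\delta_j$ for $F_{L_j}$ and $\delta_{L_j}$. For $0\le j<J$ put
\begin{align*}
I_j(v)&=\{i\in L_{j+1}:c_i(v)\notin F_j(v)\},\\
\xi_j(v)&=|I_j(v)|-\dim F_{j+1}(v)+\dim F_j(v)\ \ge0 .
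\end{align*}
Thus $\xi_j(v)$ counts the dependencies, modulo $F_j(v)$, among the new vectors at $v$.

\begin{lemma}\label{lem:chain}
The chain can be chosen so that
\[
\sum_v\sum_{j=0}^{J-1}\xi_j(v)\le2\theta nN .
\]
\end{lemma}
\emph{Proof:} Give the light symbols independent uniform labels $U_i\in(0,1]$. Let $L_j=\{i:U_i\le p_j\}$, where $p_0=0$ and $p_j=(1+\theta)^{j-J}$ for $j\ge1$. Since $\ln(1+\theta)\ge\theta/2$, we have $p_1\le\theta/d$. Define
\[
\psi_v(p)=\sum_{i\text{ light}}\Pr\big[c_i(v)\notin F_{\{k\ne i:\,U_k\le p\}}(v)\big].
\]
This function is nonincreasing, and
\[
\mathbb E|I_j(v)|=(p_{j+1}-p_j)\psi_v(p_j).
\]
Its integral over $[0,1]$ is the expected number of vectors $c_i(v)$ outside the span of those with smaller labels. That number always equals $\dim F_J(v)$.

For $j\ge1$ we have $p_{j+1}-p_j\le(1+\theta)(p_j-p_{j-1})$. Hence
\[
\sum_j\mathbb E|I_j(v)|\le p_1\psi_v(0)+(1+\theta)\dim F_J(v),
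\]
and so $\sum_j\mathbb E\,\xi_j(v)\le p_1\psi_v(0)+\theta n$. By (\ref{eq:weight}), $\sum_v\psi_v(0)\le dnN$. The claimed bound therefore holds in expectation, and thus for some labels.
\done

Fix this chain. For inner $v$ and $0\le j<J$ define
\begin{align*}
\alpha_j(v)&=\dim\big(A_vF_{j+1}(v')+B_vF_j(v'')\big)-\dim F_j(v),\\
\beta_j(v)&=\dim\big(A_vF_j(v')+B_vF_{j+1}(v'')\big)-\dim F_j(v).
\end{align*}
Both sums of subspaces contain $F_j(v)$, so these numbers are nonnegative. They measure how much $v$ carries along its column and along its row. A dense code can use the whole capacity of $v$ for both purposes. Together with the last two lemmas, the next one shows that a sparse code must essentially divide it.

\begin{lemma}\label{lem:local}
For inner $v$ and $0\le j<J$,
\begin{align*}
\alpha_j(v)+\beta_j(v)\le{}&|I_j(v)|+2\delta_j(v)+2\delta_{j+1}(v)\\
&+2\xi_j(v')+2\xi_j(v'').
\end{align*}
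\end{lemma}
\emph{Proof:} Put $I'=I_j(v')$, $I''=I_j(v'')$ and $\hat F=A_vF_j(v')+B_vF_j(v'')$. The spaces $F_j(v)\subseteq\hat F$ are the images of $F_j(v',v'')\subseteq F_j(v')\oplus F_j(v'')$ under one linear map. Their dimensions therefore differ by at most $\delta_j(v)$, and
\begin{align*}
\alpha_j(v)&\le\delta_j(v)+|\{i\in I':A_vc_i(v')\notin\hat F\}|,\\
\beta_j(v)&\le\delta_j(v)+|\{i\in I'':B_vc_i(v'')\notin\hat F\}|.
\end{align*}
For $i\in I'\setminus I''$ we have $A_vc_i(v')\equiv c_i(v)$ modulo $\hat F$, so $i$ is counted only if $i\in I_j(v)$. The same holds for $i\in I''\setminus I'$. Hence
\[
\alpha_j(v)+\beta_j(v)\le2\delta_j(v)+|I_j(v)|+2|I'\cap I''| .
\]
Each generator of $F_{j+1}(v',v'')$ with index outside $I'\cup I''$ lies in $F_j(v')\oplus F_j(v'')$. Thus
\begin{align*}
\dim F_{j+1}(v',v'')\le{}&\dim F_j(v')+\dim F_j(v'')\\
&+|I'|+|I''|-|I'\cap I''| ,
\end{align*}
which rearranges to $|I'\cap I''|\le\delta_{j+1}(v)+\xi_j(v')+\xi_j(v'')$.
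\done

\begin{lemma}\label{lem:cut}
Summing over inner $v$ and $0\le j<J$,
\begin{align*}
\sum\alpha_j(v)&\ge\rho_1^2/(2nM)-Jnh,\\
\sum\beta_j(v)&\ge\rho_2^2/(2nM)-Jnh .
\end{align*}
\end{lemma}
\emph{Proof:} Fix $a$ with $1\le a\le D-J$. We impose linear conditions on the light symbols that force $T_1$ to receive zero. First require $y_v=0$ on the diagonal relays of rows $1,\dots,a+J-1$. This takes at most $nM(a+J-1)$ conditions.

On row $a+J$ we always have $y_v\in F_J(v)$. For $j=J-1,\dots,0$ in turn, visit the inner relays of row $a+j$ by increasing column and require $y_v\in F_j(v)$. When $v$ is visited, we already have $y_{v'}\in F_{j+1}(v')$ and $y_{v''}\in F_j(v'')$. Hence $y_v\in A_vF_{j+1}(v')+B_vF_j(v'')$, and at most $\alpha_j(v)$ new conditions are needed.

Since $F_0(v)=0$, row $a$ now vanishes. The diagonal relays of rows $a-1,\dots,1$ vanish as well, so by induction those rows vanish entirely. The number of conditions is therefore at least $\rho_1$:
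\[
\sum_{j=0}^{J-1}\ \sum_{\substack{v\text{ inner}\\ \text{in row }a+j}}\alpha_j(v)\ge\big(\rho_1-nM(a+J-1)\big)^+ .
\]
Each pair $(v,j)$ occurs for at most one $a$. Summing over $a$ and using $\rho_1\le nMD=nh$ gives
\begin{align*}
\sum\alpha_j(v)&\ge\sum_{l=0}^{D-1}(\rho_1-nMl)^+-Jnh\\
&\ge\int_0^D(\rho_1-nMu)^+\,du-Jnh .
\end{align*}
This is the first bound. The reflection $(a,b)\mapsto(D+1-b,D+1-a)$ exchanges rows with columns and turns the argument into a proof of the second.
\done

\noindent\textbf{Proof of Theorem \ref{thm:main}:}

a) Sum Lemma \ref{lem:local} over $v$ and $j$. We have $\sum|I_j(v)|\le nN+\sum\xi_j(v)$, and each relay feeds at most two relays. By Lemmas \ref{lem:overlap} and \ref{lem:chain},
\[
\sum(\alpha_j(v)+\beta_j(v))\le nN(1+10\theta+12J\eta)+4Jnh .
\]
Apply Lemma \ref{lem:cut} and multiply by $2M/(nh^2)$ to obtain
\[
\frac{\rho_1^2+\rho_2^2}{n^2h^2}\le\Big(1+\frac1D\Big)(1+10\theta+12J\eta)+\frac{12J}{D}.
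\]
As $M\to\infty$, the ratio $J/\ln M$ tends to $2\gamma/\theta=6\cdot10^{-4}\epsilon$. The right side therefore tends to
\[
1+\epsilon/3+492\cdot6\cdot10^{-4}\epsilon<1+2\epsilon/3 .
\]
With (\ref{eq:rank}), this proves a) for large $M$.

b) Let $m_\tau=\lceil(H_0+H_\tau)/M\rceil$. For large $M$ we have $m_1^2+m_2^2\le D^2$. We fractionally pack trees reaching both terminals, paths to $T_1$ and paths to $T_2$, in total amounts $P_0,P_1,P_2$ such that
\begin{equation}\label{eq:pack}
\begin{split}
P_0+P_\tau&\ge H_0+H_\tau\quad(\tau=1,2),\\
P_0+P_1+P_2&\ge H_0+H_1+H_2 .
\end{split}
\end{equation}
This is enough. If $P_0\le H_0$, send an amount $P_0$ of $X_0$ on the trees and everything else on the paths. Otherwise send all of $X_0$ on the trees, along with the private data that does not fit on the paths. This overflow is $(H_1-P_1)^++(H_2-P_2)^+$, which is at most $P_0-H_0$ by (\ref{eq:pack}).

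A tree of cells yields $M$ disjoint trees of relays by following the matchings. So it suffices to pack in the grid of cells, with load at most $1$ on each cell. If $m_1+m_2\le D$, the first $m_1$ columns and the last $m_2$ rows are disjoint and give (\ref{eq:pack}).

Now let $m_1+m_2>D$, and put $l_0=D+1-m_2$ and $l_1=m_1$. Then $2\le l_0\le l_1\le D-1$ and $\binom{m_1}2+\binom{m_2}2\le\binom D2$. For $l_0\le l\le l_1$ define
\[
t_l=\frac{\binom{m_1}2-\binom l2}{(l-1)(D-l)},\quad\lambda_l=\frac{t_l}{l},\quad\mu_l=\frac{1-t_l}{D+1-l}.
\]
The identity $\binom D2=\binom l2+\binom{D+1-l}2+(l-1)(D-l)$ shows that $0\le t_l\le1$. Set $t_l=1$ for $l<l_0$ and $t_l=0$ for $l>l_1$, with $\lambda_l=\mu_l=0$ in both ranges. Then
\begin{equation}\label{eq:tele}
\lambda_l+\mu_{l+1}\le t_l-t_{l+1}\qquad(1\le l<D).
\end{equation}
Indeed, for $l_0\le l<l_1$ both $t_l-\lambda_l$ and $t_{l+1}+\mu_{l+1}$ equal $\big(\binom{m_1}2-\binom l2\big)/(l(D-l))$. For $l=l_0-1$ the claim is $\mu_{l_0}\le1-t_{l_0}$. In the remaining cases both sides are zero.

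Use each column $l<l_0$ and each row $l>l_1$ as a path, in amount $1$. For every cell $(a,b)$ use two trees:
\begin{itemize}
\item all of column $b$ and the part of row $a$ after $(a,b)$, in amount $\lambda_b$;
\item all of row $a$ and the part of column $b$ after $(a,b)$, in amount $\mu_a$.
\end{itemize}
Column $b$ has $b$ cells and row $a$ has $D+1-a$ cells. By (\ref{eq:tele}), the load on $(a,b)$ is
\[
t_b+(1-t_a)+\sum_{l=a}^{b-1}(\lambda_l+\mu_{l+1})\le1 .
\]
The amounts in the network are $P_0=M(m_1+m_2-D)$, $P_1=M(D-m_2)$ and $P_2=M(D-m_1)$, which satisfy (\ref{eq:pack}). All amounts are rational, so some block length realizes them.
\done

For these networks a power of $h$ is the right scale. Let $S$ send $h$ uncoded symbols and let every inner relay add its inputs. Then $T_1$ can solve for the columns one after another, and $T_2$ for the rows. This achieves $H_0=h$ with weights at most $2^{D-1}\le h^{0.7}$.

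A different example forces weights of order $h$ at full rate, even for nonlinear solutions.

\begin{theorem}\label{thm:dense}
{\it For every $h\ge5$ there is a network with at most $16h$ edges that satisfies (\ref{eq:cuts}) and has the following property. In every solution with $(H_0,H_1,H_2)=(h,0,0)$, linear or not, any two distinct messages give different values on at least a fraction $2^{-41}$ of the edges. In particular the average weight is at least $2^{-41}h$.}
\end{theorem}

Put $m=h-4$. The network is as follows.
\begin{enumerate}
\item $S$ feeds $m$ {\it data} relays and four {\it key} relays $k_1,\dots,k_4$.
\item For $q=1,\dots,4$ there is an {\it accumulator} $C_q$ with relays $v_{q,1},\dots,v_{q,m}$. Relay $v_{q,t}$ is fed by $v_{q,t-1}$ and by one {\it side input}, where $v_{q,0}=k_q$.
\item The side inputs of $C_1$, and also those of $C_3$, are the data relays. The side inputs of $C_2$ are the $m$ relays of $C_1$, and those of $C_4$ are the $m$ relays of $C_3$. Each $C_q$ takes its side inputs in an order $\pi_q$ chosen below.
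\item $T_1$ is fed by $k_1$, $k_2$, all of $C_2$, $v_{3,m}$ and $v_{4,m}$. Terminal $T_2$ is fed by $k_3$, $k_4$, all of $C_4$, $v_{1,m}$ and $v_{2,m}$.
\end{enumerate}
There are $16(m+1)$ edges. If every accumulator relay adds its inputs, then $T_1$ recovers $C_1$, the data, $k_3$ and $k_4$ in this order, and $T_2$ decodes symmetrically. Since $S$ has $h$ outgoing edges, (\ref{eq:cuts}) holds.

Call a set $Z$ of relays {\it stopping} if, for all $q$ and $t\ge1$, it does not contain exactly one of $v_{q,t}$ and the two relays that feed $v_{q,t}$.

\begin{lemma}\label{lem:stop}
In any solution with $H_0=h$, the relays on which two messages differ form a stopping set.
\end{lemma}
\emph{Proof:} Let $Q$ be the set of words of length $n$ over the alphabet. The value on $v_{q,t}$ is a function $f_{q,t}(w,z)$ of the value $w$ on $v_{q,t-1}$ and the value $z$ on its side input. It suffices to show that $f_{q,t}(w,\cdot)$ and $f_{q,t}(\cdot,z)$ are injective for all $w$ and $z$ that occur.

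There are $|Q|^h$ messages. Hence the values on the data and keys range over all of $Q^h$, and their map to the $h$ relays feeding either terminal is a bijection. We use the following fact. If $r$ output coordinates of a bijection between powers of $Q$ depend on only $r$ input coordinates, then they are a bijective function of those coordinates, because that function is onto.

Apply this to $k_1$, $k_2$ and $C_2$ at $T_1$. For fixed keys, the map from the data through $C_1$ to $C_2$ is then a bijection of $Q^m$, and so is each of its two stages. By the fact again, the first $t$ values of either accumulator are a bijective function of its first $t$ side inputs. Thus $f_{q,t}(w,\cdot)$ is injective for $q=1,2$.

Next fix the data, $k_1$ and $k_2$. The map from $(k_3,k_4)$ to $(v_{3,m},v_{4,m})$ must be a bijection. Since $v_{3,m}$ does not depend on $k_4$, it is a bijective function of $k_3$. With $k_3$ also fixed, $v_{4,m}$ is a bijective function of $k_4$. These two bijections are compositions of the maps $f_{q,t}(\cdot,z):Q\to Q$, so those maps are injective for $q=3,4$. The same arguments at $T_2$ give the remaining cases.
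\done

\begin{lemma}\label{lem:dist}
Let $\sigma=2^{-36}$. The orders $\pi_q$ can be chosen so that every stopping set containing a data or key relay has more than $\sigma m$ elements.
\end{lemma}
\emph{Proof:} We may assume $\sigma m\ge1$. Choose the orders independently and uniformly. We bound the probability that such a set $Z$ exists with $|Z|\le\sigma m$.

For one accumulator, let $I\subseteq\{1,\dots,m\}$ be the positions whose side input is in $Z$, and let $O=\{t\ge0:v_{q,t}\in Z\}$. Put $z=|I|\le m/2$, $r=\lceil z/2\rceil$ and $r'=\lfloor z/2\rfloor$. Split $\{0,\dots,m\}$ into $z+1$ intervals by starting a new one at each element of $I$. Since $Z$ is stopping, each interval is either inside $O$ (``on'') or disjoint from it (``off''), and no two consecutive intervals are off. So at least $r$ intervals are on and at most $r'+1$ are off.

There are at most $K^g/g!$ tuples of $g$ positive integers with sum at most $K$. Also $\binom mz\ge(m/2)^z/z!$, so
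\begin{equation}\label{eq:binom}
\Big(\frac{m^{r'}}{r'!}\Big)^2\le\frac{m^r}{r!}\cdot\frac{m^{r'}}{r'!}\le4^z\binom mz .
\end{equation}
We need two counts.

(i) {\it Among all sets $I$ of size $z$, a fraction at most $(8\sqrt\sigma)^z$ admits some $O$ with $|O|\le\sigma m$.} Choose the indices of $r$ on intervals in $\binom{z+1}r\le2^z$ ways, and their lengths in at most $(\sigma m)^r/r!$ ways. Choose all but one of the other lengths in at most $m^{r'}/r'!$ ways. These choices determine $I$, and (\ref{eq:binom}) gives the claim.

(ii) {\it At most $2^{z+1+w}m^{r'}/r'!$ pairs $(I,O)$ have $|I|=z$ and $|O\setminus\{0\}|=w$.} There are at most $2^{z+1}$ on/off patterns, and the pattern determines $|O|\in\{w,w+1\}$. The on lengths form a composition of $|O|$, giving at most $2^w$ choices. The off lengths have a known sum, giving at most $m^{r'}/r'!$ choices.

Let $z$, $w_1$ and $w_3$ be the numbers of elements of $Z$ among the data, in $C_1$ and in $C_3$, and put $s=w_1+w_3$. Each $t\in I$ has $t\in O$ or $t-1\in O$. Hence $z\le2\min(w_1,w_3)+1\le s+1$.

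Given pairs $(I,O)$ for $C_1$ and $C_3$ name the same data relays with probability $1/\binom mz$. For fixed $w_1$ and $w_3$, (ii) and (\ref{eq:binom}) bound the expected number of consistent choices by
\[
\sum_{z\le s+1}2^{2z+2+s}\,4^z\le128\cdot32^s .
\]
For each choice, $\pi_2$ and $\pi_4$ make the sets $I$ of $C_2$ and $C_4$ independent and uniform, of sizes $w_1$ and $w_3$. By (i), both admit a small $O$ with probability at most $2^{-15s}$. There are $s+1\le2^s$ pairs $(w_1,w_3)$ with sum $s$. So the cases $s\ge1$ have total probability at most
\[
\sum_{s\ge1}128\cdot2^{-9s}<1/2 .
\]

Finally let $s=0$. If $z=1$, the same data relay must come first in $\pi_1$ and $\pi_3$, which has probability $1/m<1/2$. If $z=0$, then $Z$ contains a key and no side input. It then contains the whole accumulator of that key and is too large. The total probability is less than $1$.
\done

\noindent\textbf{Proof of Theorem \ref{thm:dense}:}
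Two distinct messages differ on some data or key relay. By Lemmas \ref{lem:stop} and \ref{lem:dist}, they differ on more than $2^{-36}m$ of the $16(m+1)\le32m$ edges. Taking messages that differ in one symbol shows that at least a fraction $2^{-41}$ of the edges depends on each of the $nh$ symbols. This gives the bound on the average weight.
\done

\section{Conclusion}
With two terminals the private messages can be kept out of the code, but the common message cannot in general be coded a few symbols at a time. In one family of networks, linear solutions of average weight $h^{o(1)}$ are asymptotically no better than routing. In another, all zero-error solutions at full common rate have average weight $\Omega(h)$. We have not optimized the constants.

Two questions remain. Theorem \ref{thm:main}a) is proved only for linear solutions, and we do not know whether it holds for nonlinear ones. Theorem \ref{thm:dense} concerns the exact rate $h$, and its network can route at rate $h-4$. We do not know whether weight $\Omega(h)$ can be forced at a fixed fraction of capacity below $1$.

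\end{document}
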